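\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{exmp}{Example}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\wm}{w_{\max}}
\let\epsilon\varepsilon

\title{Faster Exact Computation of Voting Power in Delegative Simple Games, with Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a delegative simple game, a voter's weight counts only if her whole delegation chain joins the coalition. For $n$ voters with positive integer weights at most $\wm$, D'Angelo, Delfaraz and Gilbert compute the Banzhaf measure and the Shapley-Shubik index of one voter with $O(n^2\wm^2)$ and $O(n^4\wm^2)$ arithmetic operations. We first compute these values exactly for all voters with $\Ot(n\wm)$ and $\Ot(n^2\wm)$ operations. The second bound covers all quotas at once. When the length of the numbers is charged, we obtain running times $\Ot(n^2\wm)$ and $\Ot(\lambda n^2\wm)$, where $\lambda$ is the number of voters who receive no delegation.

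We then show that lowering the factor $n^2\wm$ in either running time by a power of $n$, even for one voter, would let us count the satisfying assignments of every Boolean formula with $N$ variables and size $s$ in time $2^{(1-\delta)N}s^{O(1)}$, for some $\delta>0$. This holds in each range $\wm\le 2n^\alpha$ with $\alpha\ge0$. An $O(n^{2-\epsilon})$-time algorithm for the Shapley-Shubik index with unit weights would have the same consequence. Whether the factor $\lambda$ is needed remains open.
\end{abstract}

\section{Introduction}
In a Weighted Voting Game (WVG), a group of voters can pass a proposal when its total weight reaches a quota. Weight is a poor guide to influence in such a game, and influence is usually assessed with the Banzhaf measure~\cite{Ban} or the Shapley-Shubik index~\cite{SS}. Both are hard to compute in general, but both admit efficient algorithms when the weights are small integers~\cite{MM}.

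In liquid democracy, votes travel along chains of delegations, and a chain is of use only if all its members cooperate. Zhang and Grossi~\cite{ZG} model this situation by \emph{Delegative Simple Games} (DSGs). The Banzhaf measure and the Shapley-Shubik index of voter $i$ in a DSG are denoted by $DB_i$ and $DS_i$.

\begin{exmp}\label{ex}
Take four voters of weight one and quota three. If voters $2$, $3$ and $4$ delegate directly to voter $1$, she needs any two of them, and $DB_1=DS_1=1/2$. If they form the chain $4\to3\to2\to1$, she still holds four votes, but she needs both $2$ and $3$. Now $DB_1=1/4$ and $DS_1=1/3$.
\end{exmp}

D'Angelo, Delfaraz and Gilbert~\cite[Theorem~4.1]{DDG} showed that, for one given voter $i$, the values $DB_i$ and $DS_i$ can be computed with $O(n^2\wm^2)$ and $O(n^4\wm^2)$ arithmetic operations. Here $n$ is the number of voters and $\wm$ is the largest of their positive integer weights. Much better bounds are known for WVGs~\cite{KT}, but they rely on a generating function with one factor per voter, and delegations destroy this product form. This raises the question of how fast voting power can be computed in DSGs.

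\paragraph{Our contribution.}
We first give faster exact algorithms (Theorem~\ref{th:alg}), which are summarized in Table~\ref{tab}. For the Shapley-Shubik index they save a factor $n^2\wm$, up to logarithms, while treating all voters and all quotas instead of one of each. This amounts to a polylogarithmic number of operations per value returned.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Operations in~\cite{DDG} & Operations here & Time here\\
 & (one voter) & (all voters) & (all voters, one quota)\\
\midrule
Banzhaf & $O(n^2\wm^2)$ & $\Ot(W)$ & $\Ot(nW)$\\
Shapley-Shubik & $O(n^4\wm^2)$ & $\Ot(nW)$, for all quotas & $\Ot(\lambda nW)$\\
\bottomrule
\end{tabular}
\caption{$W\le n\wm$ is the total weight, and $\lambda\le n$ voters receive no delegation. Operations act on long integers at unit cost, whereas time accounts for their length.}\label{tab}
\end{table}

We then prove conditional lower bounds for a single voter (Theorem~\ref{th:hard}). The hypothesis is that there is no $\delta>0$ for which the satisfying assignments of all Boolean formulas with $N$ variables and size $s$ can be counted in time $2^{(1-\delta)N}s^{O(1)}$. Under this hypothesis, the following holds up to factors $n^{o(1)}$ on instances with $\wm\le2n^\alpha$, for every fixed $\alpha\ge0$.
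\begin{itemize}
\item The exact Banzhaf measure takes time $n^{2+\alpha}$, so our algorithm is optimal.
\item The exact Shapley-Shubik index needs time $n^{2+\alpha}$, even if any fixed power of $\lambda$ is allowed in addition. With unit weights it needs time $n^2$.
\item Computing the values, scaled to integers, modulo a small prime takes time $n^{1+\alpha}$ for Banzhaf (when $\alpha>0$) and $n^{2+\alpha}$ for Shapley-Shubik. These bounds match our operation counts.
\end{itemize}
The main step of the reduction shows that delegation forests can simulate arithmetic formulas. For the exact Shapley-Shubik index, a factor $\lambda$ remains between our upper and lower bounds.

\section{Related Work}
Pseudo-polynomial algorithms for WVGs are surveyed by Matsui and Matsui~\cite{MM}. For quota $q$, Uno~\cite{Uno} computes all Banzhaf and all Shapley-Shubik values with $O(nq)$ and $O(n^2q)$ operations. Koiliaris and Xu~\cite{KX} apply fast polynomial multiplication to power indices, and Kakimura and Terai~\cite{KT} reach $O(n+q\log q)$ and $O(nq\log q)$ operations. For the majority quotas used in~\cite{DDG}, our counts extend these last bounds to all delegation forests, up to logarithms. We do not improve them for a WVG with a single quota.

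A DSG is the conjunctive restriction of a WVG to a forest, in the sense of Gilles, Owen and van den Brink~\cite{GOB}. Fern\'andez et al.~\cite{Fer} use generating functions for another restriction of WVGs by trees. Later work on power in liquid democracy~\cite{CDG,GNP} studies other measures. We know of no published improvement of the bounds of~\cite{DDG}.

Our algorithms combine known tools: Owen's multilinear extension~\cite{Owen}, heavy paths~\cite{ST}, and reverse differentiation~\cite{BS}. Heavy paths are applied to tree knapsack problems in~\cite{KMS}. Gradients are used for values of decision trees in~\cite{LYL}, and fast multiplication with a top-down pass is used for plurality games in~\cite{SGG}.

The closest lower bound is that of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS} for Subset Sum. From them and from Abboud, Lewi and Williams~\cite{ALW} we take the idea of checking consistency through sums and sums of squares, which goes back to Behrend. The reduction of~\cite{ABHS} starts from satisfiability with clauses of bounded width. Preprints from late 2026 give subexponential algorithms for that problem and its counting version (see~\cite{MIT,Ring}), so we start from arbitrary formulas. Our hypothesis follows from the hypothesis of Cygan et al.~\cite{Cyg} on CNF formulas of unbounded width, which~\cite[Section~1.2]{MIT} reports as still open after those results. Theorem~\ref{th:hard} is stated as an implication and holds whatever the status of either hypothesis.

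\section{Preliminaries}
\subsection{Delegative simple games}
Let $V=[n]=\{1,\dots,n\}$. A \emph{Liquid Democracy Election} (LDE) consists of positive integer weights $w_i$ with sum $W$, a rooted forest on $V$, and an integer quota $q\in(W/2,W]$. Each voter delegates to her parent, and the roots are called \emph{gurus}. The social network of~\cite{DDG} plays no role once the delegations are fixed. We write $\mathrm{ch}(i)$ for the set of children of $i$. A \emph{leaf} is a voter without children, and $\lambda$ is the number of leaves.

A voter is \emph{active} in a coalition $C\subseteq V$ if she and all her ancestors belong to $C$. Let $\gamma(C)$ be the total weight of the active voters. In the DSG of the election, $C$ wins iff $\gamma(C)\ge q$. For $i\notin C$, we set $\delta_i(C)=1$ if $C$ loses and $C\cup\{i\}$ wins, and then call $i$ a \emph{swing} for $C$. Otherwise $\delta_i(C)=0$.

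\subsection{Power measures}
If the other voters join independently with probability $p$, then $i$ is a swing with probability
\[
g_i(p)=\sum_{C\subseteq V\setminus\{i\}}\delta_i(C)\,p^{|C|}(1-p)^{n-1-|C|}.
\]
This is an integer polynomial of degree less than $n$. The two measures are~\cite{Owen}
\[
DB_i=\sum_C\frac{\delta_i(C)}{2^{n-1}}=g_i(1/2),\qquad
DS_i=\sum_C\frac{|C|!\,(n-1-|C|)!}{n!}\,\delta_i(C)=\int_0^1g_i(p)\,dp .
\]
Let $L_n=\mathrm{lcm}(1,\dots,n)$, and write $[p^j]g$ for the coefficient of $p^j$ in $g$. Then
\begin{equation}\label{eq:scaled}
2^{n-1}DB_i=\sum_{j=1}^n2^{n-j}[p^{j-1}]g_i,\qquad
L_nDS_i=\sum_{j=1}^n\frac{L_n}{j}[p^{j-1}]g_i .
\end{equation}
We represent the two measures by these integers, which we call the \emph{scaled values}. Since $L_n<3^n$~\cite{Han}, both lie in $[0,3^n)$.

\subsection{Cost model}
\emph{Time} refers to a random access machine with words of logarithmic length, and $\Ot$ hides polylogarithmic factors. An \emph{operation} is an addition, subtraction or multiplication modulo an odd integer $M$. Exact values are obtained with $M=3^n$, so operations act on $O(n)$-bit integers, as in earlier work. When we count operations, the remaining work takes time within the same bound. A \emph{circuit} has gates $+,-,\times$ and integer constants, so it can be evaluated in any commutative ring.

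\begin{fact}[Cantor and Kaltofen~\cite{CK}]\label{f:mult}
The product of two polynomials of degree at most $\mu$ is computed by a circuit of size $\Ot(\mu)$, which can be built in time $\Ot(\mu)$.
\end{fact}

\begin{fact}[Baur and Strassen~\cite{BS}]\label{f:grad}
From a circuit of size $S$ for one polynomial, one can build in time $\Ot(S)$ a circuit of size $O(S)$ for all its first partial derivatives.
\end{fact}

\section{Computation of DB and DS}\label{sec:alg}

\begin{theorem}\label{th:alg}
Given an LDE with $n$ voters, total weight $W$ and $\lambda$ leaves, one can compute deterministically:
\begin{enumerate}
\item[(i)] $DB_i$ for all voters, with $\Ot(W)$ operations and in time $\Ot(nW)$;
\item[(ii)] $DS_i$ for all voters, in time $\Ot(\lambda nW)$;
\item[(iii)] $DB_i$ and $DS_i$ for all voters and all quotas, with $\Ot(nW)$ operations;
\item[(iv)] for a given odd prime $\ell\le n$, all residues $2^{n-1}DB_i\bmod\ell$ in time $\Ot(W)$, and all residues $L_nDS_i\bmod\ell$ in time $\Ot(nW)$.
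\end{enumerate}
\end{theorem}

The proof uses two lemmas about the following recursion. Given ring elements $a_i,b_i$ for each voter, let
\begin{equation}\label{eq:rec}
\Phi_i=a_i+b_i\prod_{j\in\mathrm{ch}(i)}\Phi_j,\qquad \Phi=\prod_{i\text{ guru}}\Phi_i .
\end{equation}
We write $\Phi(z;x)$ for the polynomial obtained with $a_i=1-z_i$ and $b_i=z_ix^{w_i}$.

\begin{lemma}\label{lm:gf}
We have $\Phi(z;x)=\sum_{C\subseteq V}x^{\gamma(C)}\prod_{j\in C}z_j\prod_{j\notin C}(1-z_j)$ and
\begin{equation}\label{eq:g}
g_i(p)=\sum_{c\ge q}[x^c]\,\frac{\partial\Phi}{\partial z_i}(p,\dots,p;x).
\end{equation}
The coefficients of $g_i$ have absolute value at most $(2n+1)^\lambda$.
\end{lemma}
\begin{proof}
Let each voter $j$ join independently with probability $z_j$. A tree contributes weight zero if its root is absent. Otherwise it contributes the weight of the root plus the independent contributions of the subtrees. Hence $\Phi(z;x)$ is the expectation of $x^{\gamma(C)}$, which is the first identity. Keeping the winning coalitions and differentiating gives~\eqref{eq:g}.

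Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. Suppose that the subtree of $i$ has $n_i$ voters and $\lambda_i$ leaves. We claim that $\|\Phi_i\|\le(2n_i+1)^{\lambda_i}$. A leaf has norm $3$. For any other voter, induction gives $\|\Phi_i\|\le2+(2n_i-1)^{\lambda_i}\le(2n_i+1)^{\lambda_i}$. Thus $\|\Phi\|\le(2n+1)^\lambda$. As $\Phi$ is multilinear in $z$, no step in~\eqref{eq:g} increases the norm.
\end{proof}

\begin{lemma}\label{lm:circ}
Let $a_i,b_i$ be univariate polynomials of degree at most $\mu_i$, where $\mu_i\ge1$, and let $\mu=\sum_i\mu_i$. In time $\Ot(\mu)$ one can build a circuit of size $\Ot(\mu)$ that computes the coefficients of $\Phi$ from those of the $a_i$ and $b_i$.
\end{lemma}

The circuit composes affine maps along heavy paths. This proof and the other deferred proofs are given in full in the Appendix. We apply the lemma first to the weight variable $x$ and then to the probability variable $p$.

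\begin{proof}[Proof of Theorem~\ref{th:alg}]
Lemma~\ref{lm:circ}, with variable $x$ and $\mu_i=w_i$, gives a circuit of size $\Ot(W)$ for $f(z)=\sum_{c\ge q}[x^c]\Phi(z;x)$. By Fact~\ref{f:grad} we obtain a circuit $\mathcal C$ of size $\Ot(W)$ for the gradient of $f$. By~\eqref{eq:g}, its output on $(p,\dots,p)$ is $(g_1(p),\dots,g_n(p))$.

(i) Evaluate $\mathcal C$ in $\Z/M\Z$ with every input equal to the inverse of $2$, and multiply the outputs by $2^{n-1}$. This takes $\Ot(W)$ operations. For $M=3^n$ it gives the scaled values, and each operation takes time $\Ot(n)$.

(ii) Let $M=2(2n+1)^\lambda+1$, and evaluate $\mathcal C$ on $(p,\dots,p)$ in the ring $(\Z/M\Z)[p]/(p^n)$. Each gate takes time $\Ot(\lambda n)$. By Lemma~\ref{lm:gf}, the outputs determine all the $g_i$ over $\Z$. For each voter, add the $n$ fractions $[p^{j-1}]g_i/j$ along a balanced binary tree. The numbers on one level have $\Ot(\lambda n)$ bits in total. Hence the summation and the final scaling take time $\Ot(\lambda n)$ per voter, which is within the bound since $n\le W$.

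(iii) Introduce inputs $y_i,\xi_i$, and let $a_i=1-p-y_i$ and $b_i=(p+y_i)\xi_i$. These have degree one in $p$. Lemma~\ref{lm:circ}, now with variable $p$ and $\mu_i=1$, gives a circuit of size $\Ot(n)$ for
\[
\Psi(y,\xi)=\sum_{j=1}^n\theta_j\,[p^{j-1}]\Phi ,
\]
where $\theta_j=2^{n-j}$ for Banzhaf and $\theta_j=L_n/j$ for Shapley-Shubik. These constants can be prepared in time $\Ot(n^2)$. By Fact~\ref{f:grad}, one circuit of size $\Ot(n)$ computes all $\partial\Psi/\partial y_i$. Evaluate it at $y=0$ and $\xi_i=x^{w_i}$ in the ring $(\Z/M\Z)[x]/(x^{W+1})$, which takes $\Ot(nW)$ operations. The $i$th output is
\[
\Psi_i(x)=\sum_{j=1}^n\theta_j\,[p^{j-1}]\frac{\partial\Phi}{\partial z_i}(p,\dots,p;x) \pmod M .
\]
The truncation loses nothing, because this polynomial has degree at most $W$. By~\eqref{eq:scaled} and~\eqref{eq:g}, the scaled value of voter $i$ for quota $q$ is $\sum_{c\ge q}[x^c]\Psi_i$. All these suffix sums take $O(nW)$ operations. Again we take $M=3^n$.

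(iv) Run the algorithms of (i) and (iii) with $M=\ell$.
\end{proof}

\section{Hardness of Faster Computation}\label{sec:hard}
We now ask whether these bounds can be improved when only one voter and one quota are of interest.

\begin{center}
\fbox{\parbox{14cm}{
\emph{Problems}: \textbf{ExactDB}, \textbf{ExactDS}, \textbf{ModDB} and \textbf{ModDS}\\
\emph{Input}: An LDE, a voter $i$ and, for the last two problems, an odd prime $\ell\le n$.\\
\emph{Output}:
\begin{center}
\begin{tabular}{ll}
\textbf{ExactDB}: $2^{n-1}DB_i$ & \textbf{ModDB}: $2^{n-1}DB_i\bmod\ell$\\
\textbf{ExactDS}: $L_nDS_i$ & \textbf{ModDS}: $L_nDS_i\bmod\ell$
\end{tabular}
\end{center}}}
\end{center}

The modular problems remove the cost of long integers. An algorithm that, like ours, works with ring operations modulo any odd $M$ solves them in time given by its operation count, up to logarithms.

A \emph{Boolean formula} is a binary tree of $\wedge$ and $\vee$ gates over literals. Its size $s\geq2$ is the number of occurrences of literals, and $\#\varphi$ is the number of satisfying assignments of a formula $\varphi$.

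\begin{theorem}\label{th:hard}
Let $\alpha,\zeta\ge0$ and $\epsilon>0$ be constants. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] \textbf{ExactDB} can be solved in time $O(\lambda^\zeta n^{2+\alpha-\epsilon})$ when $\wm\le2n^\alpha$.
\item[(b)] \textbf{ExactDS} or \textbf{ModDS} can be solved in time $O(\lambda^\zeta n^{2+\alpha-\epsilon})$ when $\wm\le2n^\alpha$.
\item[(c)] $\alpha>0$, and \textbf{ModDB} can be solved in time $O(\lambda^\zeta n^{1+\alpha-\epsilon})$ when $\wm\le2n^\alpha$.
\item[(d)] \textbf{ExactDS} or \textbf{ModDS} can be solved in time $O(n^{2-\epsilon})$ when all weights are one.
\end{enumerate}
Then there is $\delta>0$ such that $\#\varphi$ can be computed in time $2^{(1-\delta)N}s^{O(1)}$ for every Boolean formula $\varphi$ with $N$ variables and size $s$. The reduction is deterministic.
\end{theorem}

The proof has three steps. We write $\#\varphi$ as a coefficient of a short arithmetic formula, simulate that formula by delegation forests, and read the coefficients of a forest from the power of one added voter.

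\subsection{From Boolean formulas to coefficients}
An \emph{expression} is a binary tree of $+$ and $\times$ gates whose inputs, called \emph{atoms}, are monomials. Its size is its number of nodes.

\begin{lemma}\label{lm:enc}
Fix integers $k\ge1$ and $0\le k_1\le k$. Let $\varphi$ have size $s$ and $N\le s+k$ variables, where $k$ divides $N$, and let $h=2^{N/k}$. In time $hs^{O(1)}$ one can compute positive integers $K\le s^{O(1)}$ and $\beta\le hs^{O(1)}$, and an expression $G(Y_1,Y_2)$ of size $hs^{O(1)}$, such that:
\begin{enumerate}
\item every atom is $Y_1^{\tau_1}Y_2^{\tau_2}$ for integers with $|\tau_1|\le\beta^{k_1}$ and $|\tau_2|\le\beta^{k-k_1+2}$, and $\tau_1=0$ if $k_1=0$;
\item expanding $G$ gives at most $h^K$ terms, each a product of exactly $K$ atoms;
\item the constant coefficient of $G$ is $\#\varphi$.
\end{enumerate}
\end{lemma}

The idea is to split the variables into $k$ blocks and to let every occurrence of a literal choose its own assignment of its block. The exponents cancel exactly when these choices agree.

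\subsection{Simulation by delegation forests}
For a weighted forest $\F$, let $F_\F(p,x)=\Phi(p,\dots,p;x)$. We use the abbreviations
\[
t=1-p,\qquad u=px,\qquad v=t+u .
\]
A single voter of weight one has polynomial $v$, and disjoint union multiplies polynomials. If all gurus of $\F$ delegate to a new voter of weight one, the polynomial becomes $t+uF_\F$. For instance, the first forest of Example~\ref{ex} has polynomial $t+uv^3$.

We work in two settings. In each, a voter has base weight one and a \emph{load} $j\in\{0,\dots,r\}$.
\begin{itemize}
\item In the \emph{weighted setting}, $r\ge1$ is an integer and $X=x$. Load $j$ raises the voter's weight to $1+j$.
\item In the \emph{unit setting}, $r=1$ and $X=v$. Load $j$ gives the voter $j$ extra children, which are leaves of weight one.
\end{itemize}
In both settings, placing a voter with load $j$ above $\F$ gives the polynomial $t+uX^jF_\F$.

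Forests provide products but not sums. We obtain sums by computing with a formal small parameter and removing it by interpolation, a device that goes back to Bini~\cite{Bini}.

\begin{lemma}\label{lm:sim}
In either setting, let $H$ be an expression of size $\kappa$ whose atoms are of the form $u^aX^b$ with $a_{\min}\le a\le a_{\max}$ and $0\le b\le ra$, where $a_{\min}\ge1$. Let
\[
e=2\kappa,\qquad \Pi=\prod_{0\le i<j\le e}(v^j-v^i),\qquad J=(tu)^e\,\Pi^4 .
\]
In time $\Ot(\kappa^{O(1)}a_{\max})$ one can build $(e+1)^4$ forests $\F_{\mathbf k}$ such that
\begin{equation}\label{eq:sim}
J\cdot H=\sum_{\mathbf k}E_{\mathbf k}\,F_{\F_{\mathbf k}},
\end{equation}
where the $E_{\mathbf k}\in\Z[t,u]$ have degree $\kappa^{O(1)}$ and are computable in time $\kappa^{O(1)}$. Each forest has between $a_{\min}$ and $O(\kappa a_{\max}+\kappa^2)$ voters. In the weighted setting it has weights at most $r+1$ and $O(\kappa^2)$ leaves. In the unit setting all its weights are one.
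\end{lemma}
\begin{proof}
A \emph{template} is a forest in which some childless nodes are \emph{markers} rather than voters. Each marker is labeled by one of four variables $Z_1,\dots,Z_4$. The polynomial of a template is defined by the same recursion as that of a forest, with each marker contributing its label. We build a template for each subexpression of $H$.
\begin{itemize}
\item For an atom $u^aX^b$, take a chain of $a$ voters whose loads sum to $b$. Give its last voter a child marked $Z_2$, and add an isolated marker $Z_1$. The polynomial is $Z_1(S+u^aX^bZ_2)$ for some $S\in\Z[p,x]$.
\item For a product, take the disjoint union of the two templates.
\item For a sum, let the two templates have polynomials $T'$ and $T''$. Add an isolated marker $Z_1$ to each, and place each result below its own new voter. Make these two voters and two markers $Z_3,Z_4$ the children of a third new voter. Finally add isolated markers $Z_2$ and $Z_3$. The new voters have load zero, so the polynomial is
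\[
Z_2Z_3\bigl(t+uZ_3Z_4\,(t+uZ_1T')(t+uZ_1T'')\bigr).
\]
\end{itemize}
Let $\eta$ be a new variable, and substitute $(Z_1,Z_2,Z_3,Z_4)=(\eta,\eta^{-1},-u^{-1},t^{-1})$. The three constructions then give
\[
u^aX^b+\eta S,\qquad T'T'',\qquad T'+T''+\eta\,\frac ut\,T'T'' .
\]
By induction, every template becomes a polynomial in $\eta$ over $\mathbb Q(p,x)$ whose constant term is the value of its subexpression.

Let $T=\sum_{\mathbf j}T_{\mathbf j}Z_1^{j_1}\cdots Z_4^{j_4}$ be the polynomial of the final template. Each node of $H$ adds at most two markers with a given label, so $\mathbf j$ ranges over $\{0,\dots,e\}^4$. Taking the constant term in $\eta$ shows that
\begin{equation}\label{eq:const}
(tu)^eH=\sum_{\mathbf j:\;j_1=j_2}(-1)^{j_3}u^{e-j_3}t^{e-j_4}\,T_{\mathbf j}.
\end{equation}

It remains to remove the markers. For $\mathbf k\in\{0,\dots,e\}^4$, let $\F_{\mathbf k}$ be obtained by replacing every marker $Z_i$ with $k_i$ leaves of weight one. These leaves have the parent of the marker, or are gurus if it has none. Then $F_{\F_{\mathbf k}}=T(v^{k_1},\dots,v^{k_4})$. The Vandermonde matrix $(v^{kj})_{0\le k,j\le e}$ has determinant $\Pi$. Its adjugate $\Gamma$ has entries in $\Z[v]$ of degree $\kappa^{O(1)}$, is computable in time $\kappa^{O(1)}$, and satisfies
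\[
\Pi^4\,T_{\mathbf j}=\sum_{\mathbf k}\Gamma_{j_1k_1}\Gamma_{j_2k_2}\Gamma_{j_3k_3}\Gamma_{j_4k_4}\,F_{\F_{\mathbf k}} .
\]
Multiplying~\eqref{eq:const} by $\Pi^4$ now gives~\eqref{eq:sim}.

An atom uses between $a_{\min}$ and $2a_{\max}$ voters, a sum uses three more, and each of the $O(\kappa)$ markers becomes at most $e$ leaves. In the weighted setting, the voters that do not come from markers lie on $O(\kappa)$ chains. The size bounds follow.
\end{proof}

\subsection{From coefficients to voting power}
A forest with $n_0$ voters and total weight $W_0$ has a polynomial of degree at most $n_0$ in $p$ and at most $W_0$ in $x$. If all its weights are one, then $t=v-u$ shows that it is also an integer polynomial of total degree at most $n_0$ in $u$ and $v$. This representation is unique, since $u$ and $v$ are algebraically independent.

\begin{lemma}\label{lm:read}
Let $\F$ be a forest with $n_0\ge1$ voters and weights at most $w$, and let $\ell$ be an odd prime. Each of the following can be obtained from at most one query to the problem indicated:
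\begin{enumerate}
\item any coefficient $[x^c]F_\F(1/2,x)$ from \textbf{ExactDB}, and its residue modulo $\ell$ from \textbf{ModDB};
\item any coefficient $[p^ax^c]F_\F$ modulo $\ell$, from \textbf{ModDS};
\item if $w=1$, any coefficient $[u^av^b]F_\F$ modulo $\ell$, from \textbf{ModDS}.
\end{enumerate}
The queried LDE has weights at most $w$ and $n$ voters, where $\max(n_0,\ell)\le n\le2\ell^2n_0$. In items 1 and 2 it has one more leaf than $\F$. The work outside the query takes time $\Ot(n)$.
\end{lemma}

The queried voter sits at the end of a long new chain. Its length is chosen so that only one term of the sum for $L_nDS_i$ in~\eqref{eq:scaled} survives modulo $\ell$.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
An answer to \textbf{ExactDS} gives an answer to \textbf{ModDS} in time $\Ot(n)$, so in (b) and (d) it suffices to treat \textbf{ModDS}. In case (d), put $\alpha=\zeta=0$ and use the unit setting. In the other cases, use the weighted setting. Let $\sigma=1+\alpha$ in case (c), and $\sigma=2+\alpha$ otherwise. Since $\sigma>1$, we may decrease $\epsilon$ so that $\sigma-\epsilon\ge1$.

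\paragraph{The reduction.}
Let $\rho\ge3$ be an integer constant, to be fixed at the end. Put $k_1=0$ in case (c) and $k_1=\rho$ otherwise, and let
\[
k=k_1+\rho+\lfloor\alpha\rho\rfloor-2\;\ge\;\sigma\rho-3 .
\]
We may assume that every variable occurs in $\varphi$. We then add fewer than $k$ unused variables so that $k$ divides $N$, which multiplies $\#\varphi$ by a known power of two. Apply Lemma~\ref{lm:enc}, and let $\kappa$ be the size of $G$. With $e=2\kappa$, set
\[
R=\beta^\rho,\qquad r=\beta^{\lfloor\alpha\rho\rfloor},\qquad D=1+2e+4e^3+K\log_2h .
\]
Every atom of $G$ has $|\tau_1|\le R$ and $|\tau_2|\le rR$. Replace it by $u^aX^b$, where $a=D(3R+\tau_1)$ and $b=D(rR+\tau_2)$. Then $2DR\le a\le4DR$ and $0\le b\le ra$. Since every term of $G$ is a product of $K$ atoms, the new expression is
\[
H=u^AX^B\,G(u^D,X^D),\qquad A=3KDR,\quad B=KDrR .
\]
All its exponents are multiples of $D$, all its coefficients lie in $[0,2^D)$, and $[u^AX^B]H=\#\varphi$. Apply Lemma~\ref{lm:sim} to $H$.

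\paragraph{Recovering the count.}
As $\Pi$ has degree at most $e^3$ in $v$, the polynomial $J$ has degree less than $D$ in each variable, whether we write it in $(p,x)$ or in $(u,v)$. Thus a monomial of $JH$ arises in at most one way from a monomial of $J$ and a monomial of $H$. In both coordinate systems, the lexicographically leading coefficient of $J$ is $\pm1$, because this holds for each of the factors $t$, $u$ and $v^j-v^i$.

In case (b) we have $u^aX^b=p^ax^{a+b}$. If $p^ix^j$ is the leading monomial of $J$, then
\[
[p^{A+i}x^{A+B+j}]\,JH=\pm\#\varphi .
\]
By~\eqref{eq:sim}, the left side is a known integer combination of $\kappa^{O(1)}$ coefficients of the $F_{\F_{\mathbf k}}$. Item 2 of Lemma~\ref{lm:read} therefore gives $\#\varphi\bmod\ell$. We do this for the first $N$ odd primes, which are at most $s^{O(1)}$. Their product exceeds $2^N$, so the Chinese remainder theorem gives $\#\varphi$.

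Case (d) is the same in the coordinates $(u,v)$. If $u^iv^j$ is the leading monomial of $J$, then $[u^{A+i}v^{B+j}]JH=\pm\#\varphi$, and we use item 3 of Lemma~\ref{lm:read}.

In cases (a) and (c), put $p=1/2$ in~\eqref{eq:sim}. Then $J$ becomes a polynomial in $x$ of some degree $j<D$, whose leading coefficient is a power of $1/2$. The coefficient of $x^{A+B+j}$ in $JH$ is this power times
\[
\Sigma=\sum_a N_a2^{-a},\qquad\text{where }N_a=[p^ax^{A+B}]H\text{ and }N_A=\#\varphi .
\]
In case (a), item 1 of Lemma~\ref{lm:read} with $\ell=3$ gives $\Sigma$ exactly. Only multiples $a$ of $D$ contribute, and $0\le N_a<2^D$. Hence $\#\varphi=\lfloor2^A\Sigma\rfloor\bmod2^D$. In case (c) every atom has $\tau_1=0$, so $\Sigma=2^{-A}\#\varphi$. All denominators are powers of two, so item 1 gives $\#\varphi$ modulo any odd prime, and we finish as in case (b).

\paragraph{Running time.}
Every queried LDE has $n\ge R$ voters. In the weighted setting its weights are at most $r+1\le2R^\alpha\le2n^\alpha$, and in the unit setting they are one. So the assumed algorithm applies.

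Let $O^*$ hide factors $s^{O(1)}$, whose exponent may depend on $\rho$. We have $\kappa=O^*(h)$, $D=O^*(h^3)$ and $R=O^*(h^\rho)$. Hence every query has $n=O^*(h^{\rho+4})$ and, in the weighted setting, $\lambda=O^*(h^2)$. There is a constant $c_0$, independent of $\rho$, such that we make $O^*(h^{c_0})$ queries and spend time $O^*(h^{c_0+\rho+4})$ outside them. The total time is therefore
\[
O^*\bigl(h^{\,c_0+2\zeta+(\rho+4)(\sigma-\epsilon)}\bigr).
\]
Choose $\rho$ with $\epsilon\rho\ge c_0+2\zeta+4\sigma+4$. The exponent is then at most $\sigma\rho-4\le k-1$. Since $h=2^{N/k}$, the theorem holds with $\delta=1/k$.
\end{proof}

\section{Conclusion}
We showed that the Banzhaf and Shapley-Shubik values of all voters in a DSG can be computed with $\Ot(W)$ and $\Ot(nW)$ operations, the latter for all quotas at once. Unless counting the satisfying assignments of Boolean formulas admits an exponential improvement, our running times for \textbf{ExactDB}, \textbf{ModDB} and \textbf{ModDS} have optimal exponents in the ranges of weights covered by Theorem~\ref{th:hard}.

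Two questions remain. The first is whether the factor $\lambda$ is needed for \textbf{ExactDS}. For constant weights and many leaves, our upper bound is cubic and our conditional lower bound is quadratic. The second is whether \textbf{ExactDB} needs quadratic time with unit weights, since our reduction for it uses weights one and two.

\appendix
\section*{Appendix}

\section{Deferred proofs from Section~\ref{sec:alg}}
\begin{proof}[Proof of Lemma~\ref{lm:circ}]
Let $\mu[i]$ be the sum of the $\mu_j$ over the subtree of $i$. By induction, $\Phi_i$ has degree at most $\mu[i]$. For each voter with children, call one child whose subtree has the most voters \emph{heavy}, and call the other children \emph{light}. The arcs from heavy children split the forest into paths, each of which ends in a leaf. We compute $\Phi_i$ only for the top voter $i$ of each path, treating lower paths first.

Go down the path from $i$. For each voter $j$ on it, list the affine map $Y\mapsto a_j+b_jY$, followed by the maps $Y\mapsto\Phi_{j'}Y$ for her light children $j'$. By~\eqref{eq:rec}, $\Phi_i$ is the value at $Y=1$ of the composition of this list, with the first map outermost. The list has at most $n$ maps, and their degree bounds $\mu_j$ and $\mu[j']$ are positive and sum to $\mu[i]$.

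Composing $a+bY$ with $a'+b'Y$ gives $(a+ba')+bb'Y$. This takes two polynomial products and one sum, and the degree bounds add. We compose the list along a balanced binary tree. By Fact~\ref{f:mult}, each of its $O(\log n)$ levels needs $\Ot(\mu[i])$ gates.

The subtree of a light child has at most half as many voters as that of her parent. Hence each voter lies in the subtrees of at most $1+\log_2n$ top voters, and the values $\mu[i]$ of the top voters sum to at most $\mu(1+\log_2n)$. A last balanced product over the gurus needs $\Ot(\mu)$ gates. The paths are found in linear time, so the circuit is also built in time $\Ot(\mu)$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:hard}}
\begin{proof}[Proof of Lemma~\ref{lm:enc}]
By Spira's theorem~\cite{Spi}, a formula of size $s$ can be turned in polynomial time into an equivalent formula of depth $O(\log s)$. So assume that $\varphi$ has this depth, and let $m\le s^{O(1)}$ be its number of occurrences of literals. Split the variables into $k$ equal blocks, and identify the assignments of a block with $\{0,\dots,h-1\}$. Let $j(o)$ be the block of occurrence $o$, and let $m_j$ be the number of occurrences in block $j$. Put $K=m+k$ and $\beta=mh$.

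A \emph{choice} gives a value $y_o\in\{0,\dots,h-1\}$ to each occurrence and a value $\bar y_j\in\{0,\dots,h-1\}$ to each block. There are $h^K$ choices. A choice is \emph{accepting} if $\varphi$ is true when each occurrence $o$ is evaluated under its own value $y_o$. It is \emph{consistent} if $y_o=\bar y_{j(o)}$ for all $o$. Exactly $\#\varphi$ choices are both accepting and consistent.

\paragraph{Testing consistency.}
Let $\mathbf s(j,y)\in\Z^{k+1}$ have $y$ in coordinate $j$, $y^2$ in coordinate $k+1$, and zeros elsewhere. To a choice we associate
\[
\mathbf c=\sum_o\mathbf s(j(o),y_o)-\sum_{j=1}^km_j\,\mathbf s(j,\bar y_j).
\]
A consistent choice has $\mathbf c=0$. The converse follows from the identity
\[
\sum_o(y_o-\bar y_{j(o)})^2=c_{k+1}-2\sum_{j=1}^k\bar y_jc_j .
\]
Define the linear map
\[
\pi(\mathbf c)=\Bigl(\sum_{j=1}^{k_1}c_j\beta^{j-1},\ \sum_{j=k_1+1}^{k+1}c_j\beta^{j-k_1-1}\Bigr).
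\]
For the vector of a choice we have $|c_j|<\beta$ for all $j\le k$. Suppose that one of the two sums has a nonzero term, and consider its first such term. Either this is the term of $c_{k+1}$, and it is the only one, or its digit $c_j$ is not divisible by $\beta$. In both cases the sum is nonzero. Thus a choice is consistent iff $\pi(\mathbf c)=(0,0)$.

\paragraph{The expression.}
Write $Y^\tau=Y_1^{\tau_1}Y_2^{\tau_2}$. For each subformula $\psi$ and truth value $b$, we define an expression $G_\psi^b$. For an occurrence $o$, let $G_o^b$ be the sum of $Y^{\pi(\mathbf s(j(o),y))}$ over the $h/2$ values $y$ that give its literal the value $b$. For a gate $\circ\in\{\wedge,\vee\}$, let
\[
G^b_{\psi\circ\psi'}=\sum_{b'\circ b''=b}G_\psi^{b'}G_{\psi'}^{b''}.
\]
Finally, let
\[
G=G_\varphi^1\cdot\prod_{j=1}^k\sum_{y=0}^{h-1}Y^{-m_j\pi(\mathbf s(j,y))}.
\]
By induction, the expansion of $G_\psi^b$ has one term for each way of giving values to the occurrences in $\psi$ so that $\psi$ has value $b$. Hence the expansion of $G$ has one term for each accepting choice. This term is a product of $K$ atoms and equals $Y^{\pi(\mathbf c)}$, which proves items 2 and 3.

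Every atom satisfies $|\tau_1|\le mh\beta^{k_1-1}=\beta^{k_1}$, and $\tau_1=0$ if $k_1=0$. An atom for the value $y$ also satisfies $|\tau_2|\le m(y+y^2)\beta^{k-k_1}\le\beta^{k-k_1+2}$. This proves item 1. The expression for a gate contains at most six expressions for its inputs. So $G$ has size $h\cdot6^{O(\log s)}+O(kh)=hs^{O(1)}$, and it can be written down within the stated time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:read}]
Write $F=F_\F$, and let $W_0$ be the total weight of $\F$. Coefficients outside the degree bounds are zero and need no query. So we assume $0\le a\le n_0$ and $0\le c\le W_0$ in items 1 and 2, taking $a=0$ in item 1. In item 3 we assume $a,b\ge0$ and $a+b\le n_0$.

Let $P$ be the least power of $\ell$ that exceeds $n_0$, and let $Q=\ell P$. Then $3P\le Q\le\ell^2n_0$. Both elections below have $Q\le n<Q+P$ voters. Hence $Q$ is the highest power of $\ell$ that divides $L_n$, and it is the only multiple of $Q$ in $[n]$. By~\eqref{eq:scaled},
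\begin{equation}\label{eq:mod}
L_nDS_i\equiv\frac{L_n}{Q}\,[p^{Q-1}]g_i\pmod\ell .
\end{equation}
The factor $L_n/Q$ is invertible modulo $\ell$, and its residue can be computed in time $\Ot(n)$.

\paragraph{Items 1 and 2.}
Add to $\F$ a separate chain of $\Lambda=Q-1-a$ voters of weight $w$, and a voter $i$ of weight one who delegates to the last of them. Then $n=Q-a+n_0$. Set $q=\Lambda w+c+1$. The total weight is $W=\Lambda w+1+W_0$, and $c\le W_0\le\Lambda w$, so $W/2<q\le W$.

Voter $i$ is a swing iff the whole chain is present and the active weight in $\F$ is exactly $c$. Thus $g_i=p^\Lambda[x^c]F$. Setting $p=1/2$ gives item 1. Since $[p^{Q-1}]g_i=[p^ax^c]F$, congruence~\eqref{eq:mod} gives item 2.

\paragraph{Item 3.}
All new voters have weight one. Add a separate chain of $\Lambda=Q-P-a$ voters, $\Lambda'=P-1-b$ leaves who delegate to its guru, and a voter $i$ who delegates to its last voter. Then $W=n=Q-a-b+n_0$. Set $q=Q-P+1$. Since $Q\ge3P$ and $Q\le n<Q+P$, we have $W/2<q\le W$.

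Voter $i$ is a swing iff the whole chain is present and the active weight without her is $q-1$. Thus
\[
g_i=[x^{Q-P}]\,u^\Lambda v^{\Lambda'}F .
\]
Consider a monomial $u^{a'}v^{b'}$ of $u^\Lambda v^{\Lambda'}F$. It has $b'\le\Lambda'+n_0\le2P-2$. Let $j=Q-P-a'$. If $0\le j\le b'$, then
\[
[x^{Q-P}]\,u^{a'}v^{b'}=\binom{b'}{j}p^{Q-P}(1-p)^{b'-j},
\]
and otherwise this coefficient is zero. So the monomial contributes to $[p^{Q-1}]g_i$ only if $0\le j\le b'-P+1$. As $P$ is odd, it then contributes its coefficient times
\[
\binom{b'}{j}\binom{b'-j}{P-1}=\binom{b'}{P-1}\binom{b'-P+1}{j}.
\]
If $P\le b'\le2P-2$, then $(1+y)^{b'}\equiv(1+y^P)(1+y)^{b'-P}\pmod\ell$ has no term $y^{P-1}$, so $\ell$ divides $\binom{b'}{P-1}$. The only remaining case is $b'=P-1$ and $j=0$, where the product of binomials is $1$. This case is the monomial $u^{Q-P}v^{P-1}=u^{\Lambda+a}v^{\Lambda'+b}$. Therefore $[p^{Q-1}]g_i\equiv[u^av^b]F\pmod\ell$, and~\eqref{eq:mod} gives item 3.
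\end{proof}

\end{document}
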